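\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\setlist[enumerate]{leftmargin=.3in}
\setlist[itemize]{leftmargin=.25in}

\DeclareMathOperator{\supp}{supp}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title[Algebraic identifiability of evolutionary PDE models]{A short proof of the algebraic identifiability theorem for evolutionary PDE models}
\author{Claude}
\date{Autonomous unpublished manuscript}

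\begin{document}

\begin{abstract}
A function of the parameters of a differential equation model is identifiable if it can be recovered from the inputs and outputs of a generic solution. Byrne, Harrington, Ovchinnikov, Pogudin, Rahkooy, and Soto proved that, for a rational evolutionary PDE model with at least one spatial variable, the field of identifiable functions is generated by the coefficients of the monic input-output equations. We give a short, elementary proof of their theorem. It works with the input-output equations directly, and each of the two inclusions comes from taking one coordinate of a linear identity. No fields of definition, algebraic closures, automorphisms, or Wronskians are needed.
\end{abstract}

\maketitle

\section{Introduction}

Models in the sciences are often systems of differential equations with unknown parameters, in which only some quantities can be measured. Before fitting such a model to data, one would like to know which functions of the parameters the measurements determine. These functions are called \emph{identifiable}. A standard way to look for them is to eliminate the unobserved variables and inspect the coefficients of the resulting \emph{input-output equations} (IO-equations).

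For ordinary differential equation (ODE) models, this method needs care, because the coefficients can fail to be identifiable~\cite[Example~2.14]{HOPY}. Ovchinnikov, Pogudin, and Thompson~\cite{OPT} justified it for models without rational first integrals. For general rational ODE models, the coefficients describe what can be identified from several experiments~\cite{OPPS}; a model-theoretic account is given in~\cite{OPPS2}. For partial differential equations (PDEs), the method has been applied to age-structured epidemic models~\cite{RKE} and to linear reaction-advection-diffusion models~\cite{BTFB}.

A general theory was developed by Byrne, Harrington, Ovchinnikov, Pogudin, Rahkooy, and Soto~\cite{BHOPRS}. They consider models
\begin{equation}\label{eq:sigma}
\Sigma=
\begin{cases}
\partial_t\bv=\bff(\bk,\bv,\bw)/Q(\bk,\bv,\bw),\\
\by=\bg(\bk,\bv,\bw)/Q(\bk,\bv,\bw)
\end{cases}
\end{equation}
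in time and $m\geqslant 1$ spatial variables. Here $\bv$, $\bw$, $\by$, and $\bk$ are finite tuples of states, inputs, outputs, and parameters. The entries of $\bff$ and $\bg$ and the denominator $Q\neq0$ are polynomials over $\CC(\bk)$ in $\bv$, $\bw$, and their spatial derivatives. Their main theorem~\cite[Theorem~1]{BHOPRS} says that, for generic solutions of~\eqref{eq:sigma}, the coefficients of the IO-equations always generate the field of identifiable functions.

The proof in~\cite{BHOPRS}, which is the only earlier one known to us, adapts~\cite{OPT}. It compares both fields in the statement with a third, the field of definition of the ideal $J$ of all input-output relations. This takes three arguments:
\begin{itemize}
\item The field of definition is generated by the coefficients of the IO-equations. This is a PDE version of~\cite[Proposition~5.6]{OPT}, and it requires $J$ to remain prime over $\overline{\CC(\bk)}$.
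\item Identifiable functions lie in the field of definition. This uses automorphisms of $\overline{\CC(\bk)}$.
\item The field of definition consists of identifiable functions. This uses a reduced echelon basis of the infinite-dimensional space $J$, the Wronskian criterion, and Cramer's rule.
\end{itemize}

We prove the same theorem (Theorem~\ref{thm:main}) without the third field and without any of these tools. The echelon basis was needed to supply relations with minimal sets of monomials. One step of pseudo-division shows that the IO-equations already have this property (Lemma~\ref{lem:support}). The two inclusions then take a paragraph each:
\begin{itemize}
\item Expand the coefficients of an IO-equation in a basis over the field of observed quantities. One differentiation shows that their first coordinates define another input-output relation. By minimality, it is the original equation.
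\item Write an identifiable function as $c=p/q$ and divide $cq-p$ by the IO-equations. If $c$ were outside the field generated by their coefficients, then taking the coordinate along $c$ would give $q\in J$.
\end{itemize}

The individual devices are classical. Differentiating coordinates is the usual way to prove linear disjointness from constants~\cite[Chapter~II, Section~1]{Kolchin}, and taking coordinates over a subfield is a standard descent argument. Lemma~\ref{lem:support} is in the spirit of the uniqueness theorem for characteristic presentations~\cite[Theorem~3]{BL} and of~\cite[Lemma~2.9]{DGHP}. The use of minimal relations in identifiability is taken from~\cite{OPT,BHOPRS}. The observation that a spatial derivation excludes new constants (Lemma~\ref{lem:const}) is due to~\cite{BHOPRS}. Our contribution is the shorter route between these ideas. We prove all the lemmas, including the background shared with~\cite{BHOPRS}. The only result of differential algebra that we quote is Ritt's division with remainder.

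The paper is arranged as follows. Section~\ref{sec:prelim} defines generic solutions and identifiability. Section~\ref{sec:results} defines IO-equations and proves the theorem. Section~\ref{sec:examples} gives two examples.

\section{From PDE models to differential fields}\label{sec:prelim}

Throughout, $K=\CC(\bk)$. Differential rings carry commuting derivations $\partial_t,\partial_1,\ldots,\partial_m$, where $m\geqslant1$, and all of these vanish on $K$.

\begin{definition}[Differential polynomials and ideals]
For a tuple $\mathbf{x}$ of indeterminates, $K\{\mathbf{x}\}$ is the polynomial ring over $K$ whose variables are the \emph{derivatives} $\theta x_j$, where $\theta=\partial_t^{i_0}\partial_1^{i_1}\cdots\partial_m^{i_m}$. The \emph{support} $\supp P$ of a polynomial $P$ is the set of monomials that occur in it. We write $[G]$ for the ideal generated by a set $G$ and all derivatives of its elements. For an ideal $I$, we put
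\[
I:Q^\infty=\{P\mid Q^nP\in I\text{ for some }n\geqslant0\}.
\]
If $I$ is closed under the derivations, then so is $I:Q^\infty$.
\end{definition}

The ideal of the model~\eqref{eq:sigma} is
\[
I_\Sigma=[Q\partial_t\bv-\bff,\ Q\by-\bg]:Q^\infty\ \subset\ R:=K\{\bv,\by,\bw\}.
\]
Let $Z$ be the set of all derivatives of the inputs and all purely spatial derivatives $\partial^\alpha v_j=\partial_1^{\alpha_1}\cdots\partial_m^{\alpha_m}v_j$ of the states, including those of order zero. The next fact is needed to define generic solutions. It is stated in~\cite[Definition~4]{BHOPRS} by analogy with~\cite[Lemmas~3.1 and~3.2]{HOPY}, and we include a proof for completeness.

\begin{lemma}\label{lem:generic}
The ideal $I_\Sigma$ is prime, and the inclusion $K[Z]\subset R$ identifies the field of fractions of $R/I_\Sigma$ with the rational function field $K(Z)$.
\end{lemma}

\begin{proof}
The spatial derivations act on the domain $T=K[Z,1/Q]$. Let $\partial_t$ act on $T$ as the $K$-derivation given by $\theta w_j\mapsto\partial_t\theta w_j$ and $\partial^\alpha v_j\mapsto\partial^\alpha(f_j/Q)$. It commutes with each $\partial_i$ on $Z$, and hence on $T$.

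The differential $K$-homomorphism $R\to T$ sending $(\bv,\by,\bw)$ to $(\bv,\bg/Q,\bw)$ fixes $K[Z]$ and kills $I_\Sigma$. It therefore induces a left inverse of the natural map $\iota\colon T\to(R/I_\Sigma)[1/Q]$. By the equations of the model, $\iota$ respects the derivations, and its image contains the classes of $\bv,\by,\bw$. So $\iota$ is also surjective, and is an isomorphism. Since $Q$ is not a zero divisor modulo $I_\Sigma$, we obtain $K[Z]\subset R/I_\Sigma\subset T$.
\end{proof}

\begin{definition}[Generic solution and identifiability, {\cite[Definitions~4 and~5]{BHOPRS}}]
Let $\cF$ be the field of fractions of $R/I_\Sigma$, and write $\hat P$ for the image of $P\in R$ in $\cF$. The tuple $(\hat\bv,\hat\by,\hat\bw)$ is the \emph{generic solution} of $\Sigma$. Let
\[
\cE=\CC\langle\hat\by,\hat\bw\rangle
\]
be the subfield of $\cF$ generated over $\CC$ by $\hat\by$, $\hat\bw$, and all their derivatives. It is closed under the derivations. A function $c\in K$ is \emph{identifiable} if $c\in\cE$.
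\end{definition}

\section{Results}\label{sec:results}

\subsection{Input-output equations and the main theorem}

The relations between inputs and outputs form the prime differential ideal
\[
J=I_\Sigma\cap K\{\by,\bw\}=\{P\in K\{\by,\bw\}\mid \hat P=0\}.
\]
The IO-equations are a finite subset of $J$, selected as follows.

\begin{definition}[Rankings and characteristic sets]
\leavevmode
\begin{enumerate}
\item A \emph{ranking} is a total order on the derivatives of $\by,\bw$ such that $u<\partial u$, and $u<u'$ implies $\partial u<\partial u'$, for each of the derivations $\partial$.
\item Let $A\in K\{\by,\bw\}\setminus K$. Its \emph{leader} is the highest derivative $u$ occurring in it. If $d=\deg_uA$, then its \emph{rank} is $u^d$, its \emph{initial} is the coefficient of $u^d$, and its \emph{separant} is $\partial A/\partial u$. Ranks are compared first by $u$ and then by $d$.
\item A polynomial $B$ is \emph{reduced} with respect to $A$ if $\deg_uB<d$ and $B$ involves no proper derivative of $u$. It is reduced with respect to a set if it is reduced with respect to each member. A subset of $K\{\by,\bw\}\setminus K$ is \emph{autoreduced} if each member is reduced with respect to the others. Such a set is finite.
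\item Autoreduced sets are compared lexicographically by their increasing lists of ranks, a list being lower than its proper initial segments. A \emph{characteristic set} of $J$ is a lowest autoreduced subset of $J$. It is empty if $J=0$.
\end{enumerate}
\end{definition}

\begin{definition}[IO-equations, {\cite[Definition~7]{BHOPRS}, \cite[Definition~5.4]{OPT}}]
Let $\cA$ be a characteristic set of $J$ for some ranking. Let $N$ be the set of derivatives that occur in $\cA$ and are not leaders of its members. We call $\cA$ a \emph{set of IO-equations}, or a \emph{monic characteristic presentation} of $J$, if, for every $A\in\cA$,
\begin{enumerate}[label=(\roman*)]
\item\label{io:initial} the initial of $A$ lies in $K[N]$;
\item\label{io:primitive} $A$ has no factor in $K[N]\setminus K$;
\item\label{io:monic} some coefficient of $A$ equals $1$.
\end{enumerate}
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{BHOPRS}}]\label{thm:main}
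Let $\Sigma$ be a model of the form~\eqref{eq:sigma} with $m\geqslant1$ spatial variables, and let $\cA$ be any set of IO-equations of $\Sigma$. Then the identifiable functions form a subfield of $\CC(\bk)$, namely the one generated over $\CC$ by the coefficients of $\cA$.
\end{theorem}

\subsection{Proof of the theorem}

We prepare three lemmas. The first is where the spatial variable is needed.

\begin{lemma}[cf.\ {\cite[Lemma~1]{BHOPRS}}]\label{lem:const}
If $c\in\cF$ and $\partial_1c=0$, then $c\in K$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:generic}, $\cF=K(Z)$. Suppose that $c\notin K$. Let $z_1,\ldots,z_n\in Z$ be the variables on which $c$ depends, with $z_n$ of the greatest order in $\partial_1$. By the chain rule,
\[
\partial_1c=\sum_{i=1}^n\frac{\partial c}{\partial z_i}\,\partial_1z_i.
\]
The variable $\partial_1z_n\in Z$ is not among $z_1,\ldots,z_n$. So it occurs exactly once on the right, with the nonzero coefficient $\partial c/\partial z_n$. Hence $\partial_1c\neq0$.
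\end{proof}

The second lemma is the textbook property of characteristic sets. It rests on Ritt's division with remainder~\cite[Chapter~I, Section~9]{Kolchin}: \emph{if $\cA$ is autoreduced and $P\in K\{\by,\bw\}$, then there is a product $H$ of powers of initials and separants of $\cA$ such that $HP$ is congruent modulo $[\cA]$ to a polynomial reduced with respect to $\cA$.}

\begin{lemma}\label{lem:ritt}
Let $\cA$ be a characteristic set of $J$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{ritt:zero} The only element of $J$ that is reduced with respect to $\cA$ is $0$.
\item\label{ritt:div} For every $P\in J$, there is a product $H$ of powers of initials and separants of $\cA$ such that $HP\in[\cA]$ and $H\notin J$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero reduced $B\in J$, together with the members of $\cA$ of lower rank than $B$, would be an autoreduced subset of $J$ lower than $\cA$. This proves~\ref{ritt:zero}. The remainder of $P\in J$ is reduced and lies in $J$, so it is zero and $HP\in[\cA]$. The initials and separants are nonzero and reduced, so they lie outside $J$. As $J$ is prime, $H\notin J$.
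\end{proof}

The third lemma says that an IO-equation is determined, up to a scalar, by its monomials.

\begin{lemma}\label{lem:support}
Let $\cA$ be a set of IO-equations and $A\in\cA$. If $B\in J$ and $\supp B\subset\supp A$, then $B=cA$ for some $c\in K$.
\end{lemma}

\begin{proof}
Let $u^d$ be the rank of $A$, and let $a$ and $b$ be the coefficients of $u^d$ in $A$ and $B$, viewed as polynomials in $u$. Since $\supp b\subset\supp a$, condition~\ref{io:initial} gives $a,b\in K[N]$.

Consider $aB-bA\in J$. All its variables occur in $A$, so it involves no proper derivative of a leader of $\cA$. Its degree in $u$ is less than $d$. Its degree in any other leader is at most that of $A$, because $a$ and $b$ involve no leaders. Thus it is reduced with respect to $\cA$, and $aB=bA$ by Lemma~\ref{lem:ritt}\ref{ritt:zero}.

By~\ref{io:primitive}, $a$ and $A$ are coprime, so $A$ divides $B$. The total degree of $B$ is at most that of $A$, so the quotient lies in $K$.
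\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The identifiable functions form the field $K\cap\cE$. Let $L\subset K$ be the field generated over $\CC$ by the coefficients of $\cA$.

\smallskip
\emph{Step 1: $L\subset K\cap\cE$.}
Let $A\in\cA$. Using~\ref{io:monic}, write $A=a_1M_1+\cdots+a_sM_s$, where the $M_j$ are distinct monomials, $a_j\in K\setminus\{0\}$, and $a_1=1$. Number the other terms so that $a_1,\ldots,a_r$ is a basis of the $\cE$-linear span of $a_1,\ldots,a_s$ in $\cF$. Then
\begin{equation}\label{eq:coords}
a_j=\sum_{i=1}^re_{ij}a_i\quad(1\leqslant j\leqslant s),\qquad\text{where } e_{ij}\in\cE\text{ and }e_{11}=1.
\end{equation}
Applying $\partial_1$ gives $\sum_i(\partial_1e_{ij})a_i=0$. Since $\partial_1e_{ij}\in\cE$, linear independence forces $\partial_1e_{ij}=0$, and so $e_{ij}\in K$ by Lemma~\ref{lem:const}. Next,
\[
0=\hat A=\sum_{i=1}^r\Bigl(\sum_{j=1}^se_{ij}\hat M_j\Bigr)a_i.
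\]
The inner sums lie in $\cE$, so they vanish. For $i=1$, this says that $B=\sum_je_{1j}M_j$ belongs to $J$. By Lemma~\ref{lem:support}, $B$ is a scalar multiple of $A$, and $e_{11}=a_1$ gives $B=A$. Hence $a_j=e_{1j}\in\cE$ for every $j$.

\smallskip
\emph{Step 2: $K\cap\cE\subset L$.}
Let $c\in K\cap\cE$, and write $c=\hat p/\hat q$ with $p,q\in\CC\{\by,\bw\}$ and $q\notin J$. Then $cq-p\in J$, so Lemma~\ref{lem:ritt}\ref{ritt:div} gives an identity
\begin{equation}\label{eq:division}
c\,Hq-Hp=\sum_iG_i\,\theta_iA_i
\end{equation}
with $H\notin J$, $G_i\in K\{\by,\bw\}$, and derivatives $\theta_iA_i$ of members of $\cA$. The polynomials $H$, $p$, $q$, and $\theta_iA_i$ all have coefficients in $L$.

Suppose that $c\notin L$. Then there is an $L$-linear map $\lambda\colon K\to L$ with $\lambda(1)=0$ and $\lambda(c)=1$. Acting on coefficients, it defines an $L\{\by,\bw\}$-linear map $K\{\by,\bw\}\to L\{\by,\bw\}$. This map turns~\eqref{eq:division} into
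\[
Hq=\sum_i\lambda(G_i)\,\theta_iA_i\in J,
\]
which is impossible, because $J$ is prime and contains neither $H$ nor $q$.
\end{proof}

\begin{remark}
The argument also applies to ODE models, that is, to $m=0$. Step~2 does not use a spatial derivation. Step~1 goes through with $\partial_t$ in place of $\partial_1$, provided that the kernel of $\partial_t$ on $\cF$ is $K$. So the conclusion of Theorem~\ref{thm:main} holds for ODE models without rational first integrals, as was first shown in~\cite[Theorem~4.7 and Corollary~5.7]{OPT}.
\end{remark}

\section{Examples}\label{sec:examples}

The first example illustrates the theorem. The second shows where the proof stops if there is no spatial variable.

\begin{example}[Two diffusing species]
Let $m=1$, write $\partial_x=\partial_1$, and consider
\[
\partial_tv_1=d_1\partial_x^2v_1+bv_2,\qquad\partial_tv_2=d_2\partial_x^2v_2,\qquad y=v_1,
\]
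with parameters $d_1,d_2,b$. Eliminating the states, we find that $J$ contains
\[
A=\partial_t^2y-(d_1+d_2)\,\partial_t\partial_x^2y+d_1d_2\,\partial_x^4y.
\]
Rank derivatives first by their order in $\partial_t$ and then by their order in $\partial_x$. The images of $\partial_x^iy$ and $\partial_x^i\partial_ty$ in $K(Z)$ are $\partial_x^iv_1$ and $d_1\partial_x^{i+2}v_1+b\,\partial_x^iv_2$. These are algebraically independent over $K$, so every nonzero element of $J$ involves $\partial_t^2y$ or one of its derivatives. Hence $\{A\}$ is a characteristic set. Its initial is $1$, so it is a set of IO-equations. By Theorem~\ref{thm:main}, the field of identifiable functions is $\CC(d_1+d_2,\,d_1d_2)$.
\end{example}

\begin{example}[The role of the spatial variable]
Consider the model of~\cite[Example~2.14]{HOPY},
\[
\partial_tv=0,\qquad y_1=v,\qquad y_2=kv+k^2.
\]
If $y_2$ is ranked above all derivatives of $y_1$, then $\partial_ty_1$ and $A=y_2-ky_1-k^2$ form a set of IO-equations. For $m\geqslant1$, the parameter is identifiable, and indeed $k=\partial_1\hat y_2/\partial_1\hat y_1$.

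For $m=0$, we have $\cE=\CC(v,kv+k^2)$. This field is fixed by $k\mapsto-k-v$, so it does not contain $k$. The coefficients of $A$ are $a_1=1$, $a_2=-k$, and $a_3=-k^2$. Here $r=2$, and~\eqref{eq:coords} gives
\[
a_3=-\hat y_2\,a_1-\hat y_1\,a_2.
\]
The coordinates $-\hat y_2$ and $-\hat y_1$ are killed by $\partial_t$ but do not lie in $K$. This is the possibility that Lemma~\ref{lem:const} excludes when $m\geqslant1$.
\end{example}

\end{document}
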